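# Integrability and Convergence of the Nonlinear Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which preconditioners can be used in Luque's nonlinear *Proximal Point Algorithm* (PPA) for monotone inclusions. Two sufficient conditions are known: the preconditioner preserves directions (Luque), or it is the gradient of a Legendre function (Laude and Patrinos). In both cases its inverse is pointwise a positive multiple of a gradient, a property we call integrability. For odd preconditioners satisfying a mild regularity condition, we prove that integrability is necessary and sufficient for the iterates to approach the solution set of every coercive monotone inclusion. Without it, the method already fails on a strongly monotone linear equation. The proof rests on a rigidity theorem: integrability on every plane through the origin implies integrability. With neither oddness nor regularity, we show that a preconditioner can be applied to any number of blocks if and only if it is a gradient. Finally, we treat residual-dependent step-sizes in the proximal augmented Lagrangian method, where two blocks behave differently from three.

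## 1 Introduction

### 1.1 Motivation and prior work

This paper characterizes the nonlinear preconditioners for which the PPA solves monotone inclusions. Given a maximal monotone mapping $T$ and a monotone preconditioner $M$, Luque's method [10, 11] determines $x^{k+1}$ from
$$M(x^k-x^{k+1})\in T(x^{k+1}).$$
The choice $M=\mathrm{Id}$ gives the classical PPA [14].

Luque proved convergence to a zero, if one exists, when $M$ preserves directions. He also observed that the method can fail when $M$ and $T$ are rotations; see the account in [9, Section 4.2]. Laude and Patrinos [9] assumed instead that $M=\nabla\phi$ for a Legendre function $\phi$. For this *anisotropic PPA* they showed that all limit points are zeros of $T$, and that the iterates are bounded when $T$ is coercive.

Neither class contains the other, which raises the question of how much of the gradient structure is needed. We know of no general necessary condition in the literature. Nongradient kernels also occur in warped proximal iterations [2], but these use a different resolvent and an additional projection step.

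Nongradient preconditioners arise as soon as the step-sizes of several blocks depend on the relative sizes of their residuals. Such rules are implicit, memoryless counterparts of residual balancing [5] and of the constraint-wise penalty updates in QPALM [6].

Our answer is a condition from consumer theory. If $v$ is a bundle of goods and $M^{-1}(v)$ its price vector, monotonicity of $T$ says that each dual iterate is affordable at the prices and budget of its predecessor. Whether such a relation comes from a utility function is the classical integrability problem [7, 8, 17], here with the inequalities reversed. The classical theory tests integrability along arbitrary closed chains. We cannot do so, because an orbit of the PPA must satisfy a monotonicity inequality for *every* pair of iterates. We obtain enough orbits in planes through the origin, and then need an argument from integral geometry.

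### 1.2 Contributions

Our main result, Theorem 4.5, concerns odd and regular preconditioners. These include all odd positively homogeneous ones and the power, hyperbolic and exponential examples of [9]. In this class, the convergence guarantees of [9] hold if and only if $M$ is integrable. They also hold if and only if the method solves all strongly monotone linear equations.

Sufficiency adapts the dual descent idea of [9] and needs neither oddness nor regularity. Necessity is the main work. It uses Theorem 3.6, a nonlinear version of Michel's theorem [12] that a one-form on projective space is exact if its integrals over all lines vanish.

For an arbitrary preconditioner we prove that blockwise use is safe for every number of blocks exactly when $M$ belongs to the class of [9] (Theorem 4.7). Otherwise the method cycles on a strongly monotone Lipschitz problem.

Finally, we show that every regular preconditioner built from two residual-dependent step-sizes is integrable, while arbitrarily small such adjustments can destroy convergence for three blocks.

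As in [9], convergence for general $T$ is subsequential. We leave open whether oddness can be removed from Theorem 4.5 in dimension at least three.

### 1.3 Standing assumptions and notation

Throughout, $X=X^*$ is a Euclidean space of dimension $n$ with unit sphere $\mathbb S$. A *preconditioner* is a continuous, strictly monotone mapping $M:X\to X^*$ such that
$$M(0)=0,\qquad \langle y,M(y)\rangle/\|y\|\to\infty\quad\text{as }\|y\|\to\infty. \tag{1.1}$$
It is a homeomorphism, and we write $S:=M^{-1}$. The preconditioners that are gradients are exactly the mappings $\nabla\phi$ considered in [9]. We call $M$ *odd* if $M(-y)=-M(y)$.

A mapping $T:X\rightrightarrows X^*$ is *coercive* if $\inf\{\|v\|:v\in T(x)\}\to\infty$ as $\|x\|\to\infty$. Coercive maximal monotone mappings are surjective [1, Chapter 21]. We write $\operatorname{zer}T=T^{-1}(0)$, $N_B$ for the normal cone of $B$, and $\Pi_L$ for the orthogonal projection onto a subspace $L$. Gradients of functions on $\mathbb S$ are tangential.

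### 1.4 Paper organization

Section 2 introduces the algorithm and integrability. Section 3 proves the rigidity theorem. Section 4 contains the convergence analysis and both characterizations. Section 5 treats residual-dependent step-sizes, and Section 6 concludes.

## 2 Nonlinear Proximal Point Algorithm and integrability

Let $T$ be maximal monotone. We study the iteration
$$v^k\in T(x^{k+1}),\qquad x^{k+1}=x^k-S(v^k), \tag{2.1}$$
and put $y^k:=x^k-x^{k+1}$, so that $v^k=M(y^k)$.

**Lemma 2.1.** *The resolvent $R_T:=(\mathrm{Id}+S\circ T)^{-1}$ is everywhere defined, single-valued and continuous.*

*Proof.* We have $x-y\in R_T(x)$ if and only if $y$ is a zero of the maximal and strictly monotone mapping $y\mapsto M(y)-T(x-y)$. Fix $w_0\in T(z_0)$ and put $c=x-z_0$. For $w\in T(x-y)$, monotonicity of $T$ and then of $M$ gives
$$\langle y-c,M(y)-w\rangle\ge\langle y-c,M(y)-w_0\rangle\ge\tfrac12\langle y,M(y)\rangle+\tfrac12\langle y-2c,M(2c)\rangle-\langle y-c,w_0\rangle .$$
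By (1.1) the mapping is coercive, uniformly for $x$ in bounded sets. It therefore has a unique zero, which is locally bounded in $x$. Continuity follows because the graph of $T$ is closed. ∎

**Definition 2.2 (integrability).** A preconditioner is *integrable* if there is a continuous function $u:X^*\to\mathbb R$ with bounded sublevel sets, of class $C^1$ on $X^*\setminus\{0\}$, such that
$$\nabla u(v)=\mu(v)S(v)\quad\text{with }\mu(v)>0,\qquad v\neq0 .$$

**Example 2.3.** If $M=\nabla\phi$, take $u=\phi^*$. If $M$ preserves directions, take $u=\|\cdot\|$.

For an example in neither class, let $n\ge2$ and $S(v)_i=(1+\varepsilon v_i^2/\|v\|^2)v_i$. For small $\varepsilon>0$ this is a small Lipschitz perturbation of the identity, so its inverse is a preconditioner. The Jacobian of $S$ is not symmetric, but $u(v)=\|v\|^4+\varepsilon\sum_iv_i^4$ satisfies $\nabla u(v)=4\|v\|^2S(v)$.

## 3 Duality and planar integrability

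In this section $n\ge2$. We describe the sublevel sets of $u$ by their support functions, following the expenditure function approach of Hurwicz and Uzawa [8].

For $\nu\in\mathbb S$ and $p\ge0$ there is a unique $t\ge0$ with $\langle\nu,M(t\nu)\rangle=p$. Write
$$M(t\nu)=p\nu+a(\nu,p),\qquad a(\nu,p)\perp\nu . \tag{3.1}$$
The mapping $a$ is continuous and $a(\nu,0)=0$. If $M$ is odd, then $a$ is odd in $\nu$.

**Definition 3.1 (regularity).** A preconditioner is *regular* if $\partial_pa$ exists and is continuous on $\mathbb S\times[0,\infty)$, and for some $C$,
$$\|y\|\,\|M(y)\|\le C\langle y,M(y)\rangle\qquad\text{for all }y. \tag{3.2}$$

**Example 3.2.** Every positively homogeneous preconditioner, of any degree, is regular: $a$ is linear in $p$, and (3.2) follows by compactness.

If $M$ is $C^1$ and its Jacobian has positive definite symmetric part, the condition on $\partial_pa$ follows from the implicit function theorem. Inequality (3.2) holds if $M$ is strongly monotone and Lipschitz, or if it applies one odd scalar function to every coordinate.

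An orthonormal pair $(e_1,e_2)$ defines the great circle $\nu(\theta)=\cos\theta\,e_1+\sin\theta\,e_2$ and the scalar equation
$$\dot p=\alpha(\theta,p):=\langle\dot\nu(\theta),a(\nu(\theta),p)\rangle . \tag{3.3}$$
For regular $M$ we have $\|a(\nu,p)\|\le Cp$. Hence (3.3) has a unique global solution $P(\theta;r)$ with initial value $r\ge0$, and
$$e^{-C|\theta|}r\le P(\theta;r)\le e^{C|\theta|}r,\qquad \partial_rP(\theta;r)=\exp\int_0^\theta\partial_p\alpha(t,P(t;r))\,dt. \tag{3.4}$$

**Definition 3.3.** A regular preconditioner is *planar integrable* if, for every great circle, all solutions of (3.3) are $2\pi$-periodic. A *leaf* is a nonnegative function $h\in C^1(\mathbb S)$ with $\nabla h(\nu)=a(\nu,h(\nu))$.

A leaf solves (3.3) along every great circle. A full family of leaves yields integrability.

**Lemma 3.4.** *Let $M$ be regular and $\nu_0\in\mathbb S$. If for every $r\ge0$ there is a leaf $h_r$ with $h_r(\nu_0)=r$, then $M$ is integrable.*

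*Proof.* Apply (3.4) along the half circles issuing from $\nu_0$. These form a compact family, so $h_r(\nu)$ and $\partial_rh_r(\nu)>0$ are jointly continuous in $(\nu,r)$. By the leaf equation, $(\nu,r)\mapsto h_r(\nu)$ is $C^1$.

Let $U(\nu,\cdot)$ be the inverse of $r\mapsto h_r(\nu)$. It is $C^1$ for $p>0$, and
$$\partial_pU>0,\qquad\nabla_\nu U=-(\partial_pU)\,a,\qquad e^{-\pi C}p\le U(\nu,p)\le e^{\pi C}p .$$
Set $U=0$ for $p\le0$ and define
$$u(v):=\max_{\nu\in\mathbb S}U(\nu,\langle\nu,v\rangle).$$
Then $u$ is continuous and $u(v)\ge e^{-\pi C}\|v\|$.

For $v\ne0$, a maximizer $\nu$ has $p=\langle\nu,v\rangle>0$, and its first-order condition reads $v-p\nu=a(\nu,p)$. By (3.1), the unique maximizer is $\nu=S(v)/\|S(v)\|$. Danskin's theorem shows that $u$ is $C^1$ near $v$, with $\nabla u(v)=\partial_pU(\nu,p)\,\nu$. ∎

We next prove an estimate for $n=3$. For a square integrable tangent field $b$ on $\mathbb S$ and a great circle, let
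$$\beta(\theta):=\langle\dot\nu(\theta),b(\nu(\theta))\rangle,$$
with Fourier coefficients $\hat\beta_j$. Let $\mathbb E$ denote the average over all orthonormal pairs. All $L^2$ norms refer to probability measures, so that
$$\mathbb E\sum_j|\hat\beta_j|^2=\tfrac12\|b\|_{L^2}^2. \tag{3.5}$$
We call $b$ *divergence-free* if it is $L^2$-orthogonal to all gradients.

**Lemma 3.5.** *Let $n=3$ and let $b$ be divergence-free with $b(-\nu)=-b(\nu)$. Then:*

(i) *$\mathbb E|\hat\beta_j|^2\le\mathbb E|\hat\beta_0|^2$ for all $j\in\mathbb Z$.*

(ii) *If $|\hat\beta_0|^2\le\frac14\sum_{j\ne0}|\hat\beta_j|^2/j^2$ on almost every great circle, then $b=0$.*

*Proof.* "(i)": By the Hodge decomposition, $b=\sum_\ell\nabla g_\ell\times\nu$ in $L^2$, where $g_\ell$ is a spherical harmonic of degree $\ell$. The $\ell$-th term has parity $(-1)^\ell$, so only odd $\ell$ occur. By (3.5) we may assume that $g=\sum_\ell g_\ell$ is a finite sum. Then $\beta(\theta)=\langle\nabla g(\nu(\theta)),e_1\times e_2\rangle$.

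For a uniformly random rotation $O$, Schur orthogonality and the addition theorem give
$$\mathbb E[g(O\xi)g(O\xi')]=\sum_\ell\|g_\ell\|_{L^2}^2\,\mathsf P_\ell(\langle\xi,\xi'\rangle),$$
where $\mathsf P_\ell$ is the Legendre polynomial. Differentiating once in the latitude of $\xi$ and once in that of $\xi'$, at the equator, gives
$$\mathbb E[\beta(\theta)\beta(\theta')]=\sum_\ell\|g_\ell\|_{L^2}^2\,\mathsf P_\ell'(\cos(\theta-\theta')).$$
It thus suffices to show that, for odd $\ell$, the zeroth Fourier coefficient of $\mathsf P'_\ell(\cos\theta)$ is the largest.

Write $(1-z)^{-3/2}=\sum_jc_jz^j$. The generating function
$$\sum_{\ell\ge1}\mathsf P'_\ell(\cos\theta)z^{\ell-1}=(1-ze^{\mathrm i\theta})^{-3/2}(1-ze^{-\mathrm i\theta})^{-3/2}$$
yields $\mathsf P'_{2m+1}(\cos\theta)=\sum_{|j|\le m}c_{m+j}c_{m-j}e^{2\mathrm ij\theta}$. The ratio $c_{j+1}/c_j=(j+\frac32)/(j+1)$ decreases, so $c_{m+j}c_{m-j}\le c_m^2$.

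"(ii)": Averaging and (i) give $\mathbb E|\hat\beta_0|^2\le\frac{\pi^2}{12}\mathbb E|\hat\beta_0|^2$. Hence $\mathbb E|\hat\beta_0|^2=0$, and $b=0$ by (i) and (3.5). ∎

In geometric terms, the next theorem says that a nonlinear connection with trivial holonomy along all projective lines is flat. For linear connections this is the transparency problem [13]. Passing to a divergence-free gauge, as in Step 2 below, is a standard device for such problems; see, e.g., [3].

**Theorem 3.6 (rigidity).** *Let $M$ be regular and planar integrable. If $n\ge3$, assume that $M$ is odd. Then $M$ is integrable.*

*Proof.* We verify the hypothesis of Lemma 3.4. For $n=2$, the periodic solutions are leaves. Now let $n=3$.

For a continuous tangent field $c$, let $\mathcal Gc\in H^1(\mathbb S)$ be the function of mean zero for which $c-\nabla\mathcal Gc$ is divergence-free. The Green function of the sphere gives, with surface measure $d\xi$,
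$$\mathcal Gc(\nu)=-\frac1{2\pi}\int_{\mathbb S}\langle\nabla_\xi\log\|\nu-\xi\|,c(\xi)\rangle\,d\xi .$$
The norm of the kernel has integral $\pi/2$. Thus $\mathcal Gc$ is continuous and $\|\mathcal Gc\|_\infty\le2\|c\|_\infty$. It is even if $c$ is odd. By smooth approximation and (3.5), the restriction of a continuous $H^1$ function to almost every great circle is in $H^1$ and obeys the chain rule.

Let $I$ be the set of values at $\nu_0$ of even leaves. It contains $0$, and it is closed by (3.4), the Arzelà–Ascoli theorem and the leaf equation. To prove $I=[0,\infty)$, it suffices to show that $I$ contains a right neighborhood of $h(\nu_0)$ for each even leaf $h$.

*Step 1: removing the linear term.* The field $c(\nu):=\partial_pa(\nu,h(\nu))$ is odd. Since $P(2\pi;r)=r$ for all $r$, (3.4) shows that $c$ has zero circulation along every great circle. Lemma 3.5(ii), applied to $c-\nabla\mathcal Gc$, gives $c=\nabla f$ with $f:=\mathcal Gc$. In particular, $f$ is even and $C^1$.

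The substitution $p=h+e^fs$ turns (3.3) into
$$\dot s=\langle\dot\nu,\tilde a(\nu,s)\rangle,\qquad\tilde a(\nu,s):=e^{-f}\big(a(\nu,h+e^fs)-a(\nu,h)\big)-sc. \tag{3.6}$$
All nonnegative solutions of (3.6) are periodic. The field $\tilde a$ is odd in $\nu$, and both $\tilde a$ and $\partial_s\tilde a$ vanish at $s=0$. Choose $s_0>0$ such that $\|\partial_s\tilde a\|\le\kappa:=1/20$ on $\mathbb S\times[0,s_0]$.

*Step 2: a candidate leaf.* Let $0<r\le s_0/6$. The mapping
$$\sigma\mapsto r+\mathcal G\big(\tilde a(\cdot,\sigma(\cdot))\big)$$
sends the set of even continuous functions with $\|\sigma-r\|_\infty\le r/2$ into itself, and is a $2\kappa$-contraction there. Its fixed point $\sigma_r$ belongs to $H^1$ and satisfies $\|\sigma_r-\sigma_{r'}\|_\infty\le|r-r'|/(1-2\kappa)$. By construction, the defect
$$b:=\tilde a(\cdot,\sigma_r)-\nabla\sigma_r$$
is odd and divergence-free.

*Step 3: the defect vanishes.* Fix a great circle on which $\sigma_r$ is in $H^1$ and obeys the chain rule. Since $e^{2\pi\kappa}<2$, the solutions of (3.6) with $s(0)\in[0,3r]$ stay in $[0,s_0]$. The one starting at $0$ lies below $\sigma_r$, and the one starting at $3r$ lies above it. Hence for one of these solutions the periodic function $Q:=s-\sigma_r\circ\nu$ has mean zero. It satisfies
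$$\dot Q=\beta+E,\qquad|E|\le\kappa|Q|.$$
Therefore $\hat\beta_0=-\hat E_0$, and $\mathrm ij\hat Q_j=\hat\beta_j+\hat E_j$ for $j\neq 0$. With $B:=(\sum_{j\ne0}|\hat\beta_j|^2/j^2)^{1/2}$ we obtain $\|Q\|_{L^2}\le B+\kappa\|Q\|_{L^2}$, so
$$|\hat\beta_0|\le\kappa\|Q\|_{L^2}\le\tfrac{\kappa}{1-\kappa}B\le\tfrac12B .$$
Lemma 3.5(ii) yields $b=0$.

Thus $\sigma_r$ is $C^1$ and $h+e^f\sigma_r$ is an even leaf. Its value at $\nu_0$ is continuous in $r$, exceeds $h(\nu_0)$, and tends to $h(\nu_0)$ as $r\to0$. This settles $n=3$.

*Step 4: $n>3$.* The argument above applies to the field $\Pi_Ya$ on $\mathbb S\cap Y$, for every three-dimensional subspace $Y\ni\nu_0$. Define $h_r(\nu)$ by solving (3.3), with initial value $r$, along a great circle from $\nu_0$ to $\nu$. Any two such circles lie in a common $Y$. Hence $h_r$ is well defined and restricts to a leaf on each $\mathbb S\cap Y$.

Every great circle lies in some such $Y$, so $h_r$ solves (3.3) along all great circles. It is bounded by (3.4), and hence Lipschitz. Its directional derivatives are given by the continuous field $a(\cdot,h_r)$, so it is a leaf. ∎

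**Remark 3.7.** Theorem 3.6 fails without oddness. On $\mathbb R^3$ let $M(y)=y+\varepsilon y_3(-y_2,y_1,0)/\|y\|$ with small $\varepsilon>0$. Then $a(\nu,p)=p\,b(\nu)$ with $b(\nu)=\varepsilon\nu_3(-\nu_2,\nu_1,0)$. This field is even, so its circulation along great circles vanishes, and $M$ is planar integrable.

Along the circle $\nu_3=\frac12$ the circulation is nonzero. Solving $\dot p=p\langle\dot\nu,b\rangle$ there gives a curve $v=M(p\nu)$ with $\langle S(v),\dot v\rangle=0$ that joins two different points of one ray. A function $u$ as in Definition 2.2 would be constant on this curve and strictly increasing along the ray, which is impossible.

## 4 Convergence analysis

### 4.1 Integrable case

Here $M$ is any integrable preconditioner. The function $u$ takes over the role played by $\phi^*$ in [9].

**Lemma 4.1 (dual descent).** *If $v\ne w$ and $\langle S(w),v-w\rangle\ge0$, then $u(w)<u(v)$. In particular, the iterates (2.1) satisfy $u(v^{k+1})<u(v^k)$ unless $v^{k+1}=v^k$.*

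*Proof.* Let $w_t=w+t(v-w)$. For $t>0$, strict monotonicity gives $\langle S(w_t),v-w\rangle>0$. Hence $w_t\ne0$ and $\frac d{dt}u(w_t)>0$. For the iterates, monotonicity of $T$ gives
$$\langle S(v^{k+1}),v^k-v^{k+1}\rangle=\langle x^{k+1}-x^{k+2},v^k-v^{k+1}\rangle\ge0 .\qquad∎$$

**Theorem 4.2.** *Let $M$ be integrable and $T$ maximal monotone. Then:*

(i) *If $\{x^k\}$ has a limit point, then $v^k\to0$ and all limit points belong to $\operatorname{zer}T$.*

(ii) *If $T$ is coercive, then $\{x^k\}$ is bounded and $\operatorname{dist}(x^k,\operatorname{zer}T)\to0$.*

*Proof.* "(i)": We use LaSalle's invariance argument. By Lemma 4.1, $\{v^k\}$ is bounded and $u(v^k)$ decreases to some $c$. Let $\bar x$ be a limit point. Since $R_T$ is continuous, all dual iterates of the orbit starting at $\bar x$ have $u$-value $c$. By Lemma 4.1 they equal a single vector $\bar v$, so
$$\bar v\in T(\bar x-iS(\bar v))\qquad\text{for all }i\ge1.$$

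Apply monotonicity to these pairs and $(x^{k+1},v^k)$, and let $i\to\infty$. This gives $\langle S(\bar v),v^k-\bar v\rangle\ge0$. Every limit point of $\{v^k\}$ satisfies the same inequality and has $u$-value $c$, so it equals $\bar v$ by Lemma 4.1. Thus $v^k\to\bar v$ and $x^k/k\to-S(\bar v)$. Since $\{x^k\}$ has a bounded subsequence, $\bar v=0$, and hence $0\in T(\bar x)$.

"(ii)": The sequence $v^k\in T(x^{k+1})$ is bounded, so coercivity bounds $\{x^k\}$. Now apply (i). ∎

### 4.2 Nonintegrable case

Let $M$ be regular and not planar integrable. After reversing an orientation if necessary, there are a great circle and $r_0>0$ with $r_1:=P(2\pi;r_0)>r_0$. Let $L=\operatorname{span}\{e_1,e_2\}$ be its plane. Define $J$ by $Je_1=e_2$, $Je_2=-e_1$ and $J=0$ on $L^\perp$.

We first construct a barrier that the steps cannot cross when $T$ is a slow rotation of $L$.

**Lemma 4.3 (barrier).** *There are $\delta>0$ and a compact neighborhood $K$ of $0$ such that no $y,y'\in L$ satisfy*
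$$y\in\operatorname{cl}(X\setminus K),\qquad y'\in K,\qquad\Pi_L\big(M(y')-M(y)\big)=\delta Jy'. \tag{4.1}$$

*Proof.* Choose $\rho\in C^1[0,2\pi]$ with
$$\dot\rho<0,\qquad\rho(0)=r_1,\qquad\rho(2\pi)=r_0,\qquad\dot\rho(0)=\partial_rP(2\pi;r_0)\dot\rho(2\pi).$$
Then $H(\theta):=P(\theta;\rho(\theta))$ is a positive $C^1$ function on the circle, and
$$\dot H(\theta)<\alpha(\theta,H(\theta)). \tag{4.2}$$
Extend $H$ to a positive continuous function on $\mathbb S$, and let
$$K:=\{t\nu:\ t\ge0,\ \nu\in\mathbb S,\ \langle\nu,M(t\nu)\rangle\le H(\nu)\}.$$
By (1.1) this is a compact neighborhood of $0$.

Suppose that (4.1) has solutions for a sequence $\delta\to0$. Then $y'$ and $\Pi_LM(y)$ are bounded, and so is $y$ by (1.1). Along a subsequence both converge. By strict monotonicity their limits coincide, and so lie on the boundary of $K$.

Let $(\theta,p)$ and $(\theta',p')$ be the coordinates of $y$ and $y'$ from (3.1), with angles chosen so that both tend to $(\bar\theta,H(\bar\theta))$. Put $\omega=\theta'-\theta$. Eventually $y'\ne0$, hence $y\ne y'$ by (4.1), and
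$$0<\langle y'-y,M(y')-M(y)\rangle=\delta\|y\|\|y'\|\sin\omega .$$
Thus $\omega\to0^+$. Pairing the equation in (4.1) with $\nu(\theta')$ gives
$$p'=\langle\nu(\theta'),M(y)\rangle=p\cos\omega+\alpha(\theta,p)\sin\omega .$$
Consequently $(p'-p)/\omega\to\alpha(\bar\theta,H(\bar\theta))$. But the inclusions in (4.1) give $p'-p\le H(\theta')-H(\theta)$, which contradicts (4.2). ∎

**Proposition 4.4.** *Let $M$ be regular and not planar integrable. Each of the following maximal monotone mappings has the unique zero $0$ and an orbit of (2.1) that is bounded away from $0$:*

(i) *$T=-\delta J+N_B$, where $B$ is a sufficiently large closed disc in $L$ centered at $0$;*

(ii) *$T=-\delta J+\varepsilon\Pi_L+\varepsilon^{-1}\Pi_{L^\perp}$, where $\varepsilon>0$ is sufficiently small.*

*Proof.* The zero is unique in (i) because $Jx$ is not normal to $B$ at any $x\ne0$, and in (ii) by strong monotonicity. Since $R_T$ is continuous and fixes $0$, it suffices to find an orbit with $y^k\notin K$ for all $k$.

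"(i)": Pick $y^0\in L\setminus K$. Let $x^1\in L$ solve $-\delta Jx^1=\Pi_LM(y^0)$, and put $x^0=x^1+y^0$. Let the radius of $B$ exceed both $\|x^1\|$ and $\max_{y\in K}(\|y\|+\|M(y)\|/\delta)$. Then $x^1=R_T(x^0)$, and the orbit stays in $L$.

Suppose that $y^{k-1}\notin K$ and $y^k\in K$. We have $\Pi_Lv^k=-\delta Jx^{k+1}+tx^{k+1}$ for some $t\ge0$, so $\delta\|x^{k+1}\|\le\|v^k\|$. Hence $x^{k+1}$ and $x^k$ lie in the relative interior of $B$. It follows that $\Pi_L(v^k-v^{k-1})=\delta Jy^k$, contrary to Lemma 4.3.

"(ii)": Write $x=x_L+x_\perp$ and let $\mathcal C:=\{x:\|x_\perp\|\le\sqrt\varepsilon\|x_L\|\}$. We first show that $R_T(\mathcal C)\subseteq\mathcal C$ for small $\varepsilon$. Let $z\notin\mathcal C$, $v=Tz$, $y=S(v)$ and $e=z_\perp/\|z_\perp\|$. Then $v_\perp=\|v_\perp\|e$ and
$$\|v_L\|\le(\delta+\varepsilon)\sqrt\varepsilon\,\|v_\perp\|\le\|v\|/(2C).$$
By (3.2), $\langle y,e\rangle\ge\|y\|/(2C)\ge\sqrt\varepsilon\|y\|$. Therefore
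$$\|(z+y)_\perp\|\ge\|z_\perp\|+\sqrt\varepsilon\|y\|>\sqrt\varepsilon\|(z+y)_L\|.$$
So the only preimage $z+y$ of $z$ under $R_T$ lies outside $\mathcal C$, as required.

Next we claim that, for small $\varepsilon$, no orbit in $\mathcal C$ has $y^{k-1}\notin K$ and $y^k\in K$. Suppose that such orbits and indices exist for a sequence $\varepsilon\to0$. Since $\|Tz\|\ge\delta\|z\|$, the vectors $y^k$, $v^k$, $x^{k+1}$, $x^k$ and $v^{k-1}_L$ are all bounded. Moreover,
$$\|y^{k-1}_\perp\|\le\sqrt\varepsilon\,(\|y^{k-1}\|+2\|x^k\|).$$
If $\|y^{k-1}\|\to\infty$ along a subsequence, then $\|v^{k-1}\|\to\infty$, and (3.2) gives the contradiction
$$\frac1C\le\frac{\|y^{k-1}_\perp\|}{\|y^{k-1}\|}+\frac{\|v_L^{k-1}\|}{\|v^{k-1}\|}\to0 .$$
Thus, along a subsequence, $y^{k-1}\to y$ and $y^k\to y'$, with both limits in $L$. Passing to the limit in
$$\Pi_L(v^k-v^{k-1})=\delta Jy^k-\varepsilon y^k_L$$
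produces a solution of (4.1). This proves the claim.

Finally, $y^0\in K$ forces $\|x^0\|\le\max_{y\in K}(\|y\|+\|M(y)\|/\delta)$. Every $x^0\in\mathcal C$ of larger norm therefore gives the desired orbit. ∎

We can now state the main result.

**Theorem 4.5.** *Let $M$ be a regular preconditioner, and assume that $M$ is odd if $n\ge3$. The following are equivalent:*

(i) *$M$ is integrable.*

(ii) *For every maximal monotone $T$ and every $x^0$, all limit points of $\{x^k\}$ are zeros of $T$.*

(iii) *For every coercive maximal monotone $T$ and every $x^0$, $\operatorname{dist}(x^k,\operatorname{zer}T)\to0$.*

(iv) *For every linear $T$ with $T+T^\top\succ0$ and every $x^0$, $x^k\to0$.*

*Proof.* Theorem 4.2 shows that (i) implies (ii) and (iii). Item (iv) is a special case of (iii). For $n=1$ every preconditioner is a gradient, so let $n\ge2$.

If $M$ is not planar integrable, the bounded orbit of Proposition 4.4(i) violates (ii), and the orbit of Proposition 4.4(ii) violates (iv). Hence each of (ii) and (iv) implies planar integrability, and then (i) follows from Theorem 3.6. ∎

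Replacing $S$ by $\tau S$ with $\tau>0$ does not change $a$. Thus no constant step-size repairs a preconditioner that fails these conditions.

### 4.3 Separable case

A main motivation in [9] is separability between primal variables and multipliers. Under this requirement the integrating factor $\mu$ brings no additional freedom.

**Corollary 4.6.** *Let $M(y_1,y_2)=(M_1(y_1),M_2(y_2))$ be an odd regular preconditioner on a product of two nontrivial spaces. Then the conditions of Theorem 4.5 hold if and only if $M$ is a gradient.*

*Proof.* Gradients are integrable. Conversely, let $M$ be integrable, and fix a unit vector $e$ in the second factor. The function $\psi(s)=\int_0^s\langle S_2(te),e\rangle\,dt$ is a $C^1$ diffeomorphism of $(0,\infty)$.

Given a smooth loop $\gamma$ on $[0,1]$ in the first factor, define $s(t)>0$ by
$$\psi(s(t))=c-\int_0^t\langle S_1(\gamma),\dot\gamma\rangle,$$
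with $c$ large. Then $u(\gamma(t),s(t)e)$ is constant. Since $s\mapsto u(\gamma(0),se)$ is strictly increasing, $s(1)=s(0)$. Thus $S_1$ has zero circulation and is a gradient. The same holds for $S_2$. So $S$ is the gradient of a convex function, and $M$ is the gradient of its conjugate. ∎

If the number of blocks is unrestricted, oddness and regularity can both be dropped. Write $M^{\oplus N}(y_1,\dots,y_N):=(M(y_1),\dots,M(y_N))$.

The proof below symmetrizes cycles by cyclic shifts, as in [4], and interpolates by Kirszbraun's theorem, as in [16]. Its separating measure plays the role of a Zames–Falb multiplier [18].

**Theorem 4.7.** *Let $M$ be any preconditioner.*

(i) *If $M$ is a gradient, then for every $N$ the PPA with $M^{\oplus N}$ converges to the zero of every strongly monotone Lipschitz mapping on $X^N$.*

(ii) *Otherwise, for some $N$ and some such mapping, it has a nonconstant periodic orbit.*

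*Proof.* "(i)": This follows from Theorem 4.2, since $M^{\oplus N}$ is a gradient.

"(ii)": For a smooth $1$-periodic curve $x$ in $X$ and $s>0$, put
$$\Delta_sx(t):=\frac{2x(t)-x(t+s)-x(t-s)}{s^2},\qquad\Delta_0x:=-\ddot x,\qquad\Phi_x(s):=\int_0^1\langle\Delta_sx,M(-\dot x)\rangle\,dt .$$
The function $\Phi_x$ is continuous on $[0,\infty)$ and vanishes at infinity.

*Step 1: some finite sum $\Phi=\sum_{i=1}^m\Phi_{x_i}$ is positive on $[0,\frac12]$.* Suppose not. Curves may be repeated, so by rational approximation no nonnegative combination is positive either. The Hahn–Banach theorem gives a probability measure $\eta$ on $[0,\frac12]$ with $\int\Phi_x\,d\eta\le0$ for all $x$. Replacing $x(t)$ by $-x(-t)$ changes the sign of $\Phi_x$, so
$$\int\Phi_x\,d\eta=0\qquad\text{for all }x. \tag{4.3}$$
We show that $M$ is then a gradient. Note that $y=-\dot x$ ranges over all smooth loops of mean zero.

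Suppose first that $\eta(\{0\})>0$. Applying (4.3) to $x(jt)/j$ gives $\int\Phi_x(js)\,d\eta(s)=0$. Letting $j\to\infty$ yields
$$\Phi_x(0)=\int_0^1\langle\dot y,M(y)\rangle\,dt=0.$$
By mollification this holds for polygonal loops of mean zero. Any polygonal loop can be given mean zero by appending a straight excursion and its reversal, which does not change the circulation. Hence $M$ is a gradient.

Suppose next that $\eta(\{0\})=0$. The function
$$\chi(t):=\int(s-|t|)_+\,s^{-2}\,d\eta(s),\qquad|t|\le\tfrac12,$$
is an even probability density on $\mathbb R/\mathbb Z$. It is nonincreasing on $(0,\frac12]$ and strictly decreasing near $0$. By Taylor's formula, (4.3) reads
$$\int_0^1\langle\chi*\dot y,M(y)\rangle\,dt=0. \tag{4.4}$$
This extends to step functions $y$ of mean zero. Indeed, under mollification $\chi*\dot y$ converges in $L^1$, and $M(y)$ converges boundedly almost everywhere.

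Let $y$ take the values $y_i$ on three consecutive arcs of lengths $\ell_i>0$, where $i\in\mathbb Z/3\mathbb Z$. Put $F(\ell)=\int_0^\ell\chi$, so that $F(1-\ell)=1-F(\ell)$. Summing the contributions of the three jumps, the integral of $\chi*\dot y$ over the $i$-th arc is
$$F(\ell_i)(y_{i+1}-y_{i-1})+\big(1-F(\ell_{i-1})-F(\ell_{i+1})\big)(y_{i-1}-y_{i+1})=\gamma\,(y_{i+1}-y_{i-1}),$$
where $\gamma:=\sum_iF(\ell_i)-1$. If $\ell_1$ is the smallest length, then
$$\gamma=\int_0^{\ell_1}\chi-\int_{\ell_2}^{\ell_2+\ell_1}\chi>0,$$
because the second interval has distance at least $\ell_1$ from $\mathbb Z$. Thus (4.4) gives $\sum_i\langle y_{i+1}-y_{i-1},M(y_i)\rangle=0$.

For arbitrary $y_1,y_2$, take $y_3=-\varepsilon(y_1+y_2)$ and lengths proportional to $(\varepsilon,\varepsilon,1)$. As $\varepsilon\to0$ we obtain $\langle y_2,M(y_1)\rangle=\langle y_1,M(y_2)\rangle$. So $M$ is linear and symmetric, and again a gradient. This contradiction completes Step 1.

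*Step 2: discretization.* Let $\mathbf x=(x_1,\dots,x_m)$. For a large integer $q$, define the $q$-periodic sequences
$$\xi^k:=q\,\mathbf x(k/q),\qquad w^k:=M^{\oplus m}(\xi^{k-1}-\xi^k).$$
Summation by parts and uniform continuity give, uniformly for $1\le j\le q/2$,
$$\frac1{j^2}\sum_{k=1}^q\langle\xi^{k+j}-\xi^k,w^{k+j}-w^k\rangle=\frac1q\sum_{k=1}^q\langle\Delta_{j/q}\mathbf x(k/q),w^k\rangle=\Phi(j/q)+o(1).$$
Fix $q\ge2$ for which all these numbers are positive, and let $N=mq$. Stack the shifts:
$$z^k:=(\xi^{k+1},\dots,\xi^{k+q}),\qquad\zeta^k:=(w^{k+1},\dots,w^{k+q}).$$
Then $\zeta^{k+1}=M^{\oplus N}(z^k-z^{k+1})$, and $\langle z^k-z^l,\zeta^k-\zeta^l\rangle>0$ whenever $k\not\equiv l\pmod q$.

For small $\tau>0$, the assignment $z^k\mapsto z^k-\tau\zeta^k$ is therefore a strict contraction on a finite set. Kirszbraun's theorem extends it to a strict contraction $Z$ of $X^N$. The mapping $T:=(\mathrm{Id}-Z)/\tau$ is strongly monotone and Lipschitz, and $T(z^k)=\zeta^k$. Hence $\{z^k\}$ is an orbit of period $q$. ∎

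## 5 Application: Residual-dependent step-sizes

Let $X=X_1\times\dots\times X_m$ with nontrivial factors, and consider
$$S(v)_i=\tau_i(\|v_1\|,\dots,\|v_m\|)\,v_i,\qquad\tau_i>0. \tag{5.1}$$
Then (2.1) is the classical PPA with one step-size per block, each determined implicitly by the residual at the new iterate.

For example, let $m=2$ and let $T$ be the saddle operator of a convex-concave Lagrangian $\mathcal L$. The update becomes
$$x^{k+1}=\operatorname*{arg\,minimax}_{x_1,\,x_2}\ \mathcal L(x_1,x_2)+\tfrac1{2\tau_1}\|x_1-x_1^k\|^2-\tfrac1{2\tau_2}\|x_2-x_2^k\|^2 .$$
This is the proximal augmented Lagrangian method [15], with a primal step-size and a penalty that both depend on the stationarity residual $\|v_1^k\|$ and the feasibility residual $\|v_2^k\|$. No compatibility identity between the two rules is needed.

**Proposition 5.1 (two blocks).** *Let $m=2$ and suppose that (5.1) is the inverse of a regular preconditioner. Then this preconditioner is integrable, so Theorem 4.2 applies.*

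*Proof.* Write $\nu=\cos\theta\,e_1+\sin\theta\,e_2$ with unit vectors $e_i\in X_i$ and $\theta\in[0,\frac\pi2]$. The mapping $M$ commutes with blockwise orthogonal transformations, and $M(y)_i$ is a multiple of $y_i$. Hence $a(\nu,p)=\alpha(\theta,p)\dot\nu$, where $\alpha$ does not depend on $e_1,e_2$ and vanishes for $\theta\in\{0,\frac\pi2\}$.

Put $h_r(\nu):=P(\theta;r)$. For $0<\theta<\frac\pi2$ we have $\nabla\theta=\dot\nu$, and so $\nabla h_r=a(\cdot,h_r)$. At the endpoints $\dot P=0$ and $\theta$ is Lipschitz in $\nu$, so $h_r$ is differentiable with $\nabla h_r=0=a(\cdot,h_r)$. Thus each $h_r$ is a leaf, and Lemma 3.4 applies with $\nu_0\in X_1$. ∎

For more blocks, consider rules based on each block's share of the residual:
$$\tau_i=g(s_i),\qquad s_i:=\|v_i\|^2/\|v\|^2, \tag{5.2}$$
where $g\in C^1[0,1]$ is positive. Assume that $S$ is strictly monotone. Then $M=S^{-1}$ is an odd homogeneous preconditioner, so Theorem 4.5 applies.

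**Proposition 5.2 (three or more blocks).** *For the rule (5.2) the following hold:*

(i) *If $m\ge3$ and $M$ is integrable, then the points $(g(s_i),s_ig'(s_i))$, $i=1,2,3$, are collinear for all positive $s_1,\dots,s_m$ with sum $1$.*

(ii) *If $m\ge4$ and $g$ is strictly increasing or strictly decreasing, then $M$ is integrable if and only if $g(s)=c_0+c_1s^\gamma$ for some $c_0,c_1$ and $\gamma\ge1$.*

*Proof.* "(i)": Fix unit vectors $e_i\in X_i$ and write $v_i=\sqrt{\rho s_i}\,e_i$. With
$$W(s):=\sum_is_ig(s_i),\qquad E(s):=\sum_i\int_0^{s_i}g,$$
we have $2\langle S(v),dv\rangle=W\,d\rho+\rho\,dE$.

A level set $\{u=c\}$ with $c>u(0)$ meets each ray once and transversally. It therefore defines a $C^1$ function $\rho(s)$ on the open simplex, and $dE/W=-d\log\rho$. The $C^1$ form $dE/W$ is thus closed, that is, $dW\wedge dE=0$. Evaluating this on $(\partial_1-\partial_3,\partial_2-\partial_3)$ gives the claim.

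"(ii)": For $m\ge4$, item (i) applies whenever $s_1+s_2+s_3<1$. Letting $s_3\to0$ shows that $sg'(s)/(g(s)-g(0))$ takes the same value at $s_1$ and $s_2$ whenever $s_1+s_2<1$. It is therefore a constant $\gamma$ on $(0,1)$. Hence $g(s)=g(0)+c_1s^\gamma$, and $\gamma\ge1$ because $g\in C^1[0,1]$.

Conversely, for such $g$ the function
$$u(v):=c_0\|v\|^{2\gamma+2}+c_1\sum_i\|v_i\|^{2\gamma+2}=\|v\|^{2\gamma+2}W(s)$$
has bounded sublevel sets, and $\nabla u(v)=(2\gamma+2)\|v\|^{2\gamma}S(v)$. This direction holds for every $m$. ∎

**Example 5.3.** For small $\varepsilon>0$, consider
$$g(s)=1+\varepsilon s,\qquad g(s)=1+\varepsilon s^2,\qquad g(s)=1+\varepsilon(s+s^2).$$
In each case $S-\mathrm{Id}$ is $O(\varepsilon)$-Lipschitz, so $S$ is strongly monotone. The first two rules solve every coercive maximal monotone inclusion, for any number of blocks. The third does so for two blocks, by Proposition 5.1.

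For the third rule, however, $s\mapsto(g(s),sg'(s))$ traces a nondegenerate parabola, which has no three distinct collinear points. With three or more blocks it therefore fails on some strongly monotone linear equation, however small $\varepsilon$ is.

## 6 Conclusion

Direction preservation and gradient structure are two instances of integrability. For odd regular preconditioners, integrability is exactly the condition under which the guarantees of Laude and Patrinos hold, and linear problems already detect its failure. Separable preconditioners in this class must be gradients, as must arbitrary preconditioners that are to work on any number of blocks.

The case of a single preconditioner that is not odd remains open for $n\ge3$. By Remark 3.7, a proof of necessity there would need test problems beyond the planar rotations used here.

## References

[1] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. 2nd ed. Springer, 2017.

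[2] M. N. Bùi and P. L. Combettes. "Warped proximal iterations for monotone inclusions". *J. Math. Anal. Appl.* 491 (2020).

[3] M. Cekić and T. Lefeuvre. "The holonomy inverse problem". arXiv:2105.06376.

[4] B. Goujaud, A. Taylor, and A. Dieuleveut. "Provable non-accelerations of the heavy-ball method". arXiv:2307.11291.

[5] B. S. He, H. Yang, and S. L. Wang. "Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities". *J. Optim. Theory Appl.* 106 (2000).

[6] B. Hermans, A. Themelis, and P. Patrinos. "QPALM: a proximal augmented Lagrangian method for nonconvex quadratic programs". *Math. Program. Comput.* 14 (2022).

[7] H. S. Houthakker. "Revealed preference and the utility function". *Economica* 17 (1950).

[8] L. Hurwicz and H. Uzawa. "On the integrability of demand functions". In: *Preferences, Utility, and Demand*. Harcourt Brace Jovanovich, 1971.

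[9] E. Laude and P. Patrinos. "Anisotropic proximal point algorithm". arXiv:2312.09834.

[10] J. Luque. *The nonlinear proximal point algorithm*. Tech. rep. Laboratory for Information and Decision Systems, MIT, 1986.

[11] J. Luque. "A nonlinear proximal point algorithm". In: *26th IEEE Conference on Decision and Control*. 1987.

[12] R. Michel. "Sur quelques problèmes de géométrie globale des géodésiques". *Bol. Soc. Brasil. Mat.* 9 (1978).

[13] G. P. Paternain. "Transparent connections over negatively curved surfaces". *J. Mod. Dyn.* 3 (2009).

[14] R. T. Rockafellar. "Monotone operators and the proximal point algorithm". *SIAM J. Control Optim.* 14 (1976).

[15] R. T. Rockafellar. "Augmented Lagrangians and applications of the proximal point algorithm in convex programming". *Math. Oper. Res.* 1 (1976).

[16] E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson. "Operator splitting performance estimation: tight contraction factors and optimal parameter selection". *SIAM J. Optim.* 30 (2020).

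[17] P. A. Samuelson. "The problem of integrability in utility theory". *Economica* 17 (1950).

[18] G. Zames and P. L. Falb. "Stability conditions for systems with monotone and slope-restricted nonlinearities". *SIAM J. Control* 6 (1968).
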